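# Closing the Gap between Ordinary-Label Learning and Candidate-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from examples whose true label is hidden in a random set of $N$ candidates out of $K$ classes. Katsura and Uchida (2020) proposed generating such sets on purpose, for privacy, and proved error bounds that deteriorate as $N$ grows. However, their sets are drawn independently, whereas an annotator who holds the whole dataset can draw them jointly. In this paper, we determine how much this gains. Suppose that the released dataset may change the odds between two candidates of an example by a factor of at most $e^\eta$. For one-versus-all and pairwise classification with $n$ examples on $d$ patterns, we find the minimax error up to universal constants for all parameter values. One candidate set is worth $\min\{1,\beta+\eta^2n/(Kd)\}$ ordinary labels, where $\beta=(K-N)/(N(K-1))$. Thus no form of dependence improves the rate when $\eta=0$. Further, whenever $\eta\sqrt n\to\infty$, we construct sets that each have exactly the original distribution, and on which the original learner attains the ordinary-label bound. This holds simultaneously for all models with a finite uniform entropy integral, even with one complementary label per example.

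## 1 Introduction

An *ordinary label* names the class of a pattern, and a *complementary label* names one class that is wrong (Ishida et al., 2017). Both are special cases of a set of $N$ *candidate labels* containing the true class.

Katsura and Uchida (2020) treated all values of $N$ with one additive loss. For one-versus-all and pairwise classification, they obtained error bounds whose complexity term grows like $(K-1)/(K-N)$. They also justified the assumption that the sets are uniformly random: an annotator can generate them synthetically for privacy, leaving the recipient with confidence $1/N$ in each candidate.

This justification raises a question about their bounds. Their risk estimator is unbiased as soon as each set has the right marginal distribution. An annotator who generates the sets synthetically could therefore make their errors cancel. On the other hand, cancellation lets one set carry information about the label hidden in another. How far can the error be reduced while the candidates remain indistinguishable?

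We answer this question in terms of a parameter $\eta$ that keeps the recipient's confidence between $e^{-\eta}/N$ and $e^{\eta}/N$.

- We prove a lower bound for every joint generation rule and every learner. For $\eta=o(n^{-1/2})$, candidate sets cost a factor of order $1/\beta$ in sample size. For complementary labels, this factor is $(K-1)^2$.
- We give matching constructions on finite pattern spaces for all $n,d,K,N,\eta$. If $\eta\le1/N$ or $n\ge dKN^2$, the construction changes neither the distribution of any individual set nor the learner.
- For $\eta\sqrt n\to\infty$, we give one generation rule under which the candidate-label and ordinary-label empirical risks differ by $o(n^{-1/2})$, uniformly over the model. The rule does not depend on the model, the loss or the distribution.

Consequently, exact equality of the $N$ confidences is expensive, while a vanishing deviation from equality removes the dependence on $N$ from the leading term of the error bound.

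Section 2 discusses earlier work, and Section 3 recalls the learning framework. Section 4 defines joint generation and gives the main algorithm. Section 5 states the bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

*Complementary-label learning* was extended to general losses by Ishida et al. (2019), and to several complementary labels by Feng et al. (2020) and Cao and Xu (2020). Recent work changes the per-example distribution, using biased transition matrices (Mai et al., 2026) or random membership queries (Su et al., 2026). These frameworks label the examples independently.

*Subset privacy* (Wang and Ding, 2021) requires that a random set reveal only that it contains the true value. This is the coarsening-at-random condition of Heitjan and Rubin (1991), and it is our condition for $n=1$ and $\eta=0$. Wang and Ding study estimation from independently generated sets. Our lower bound allows both arbitrary dependence and approximate coarsening at random.

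*Differential privacy* (Dwork et al., 2006) supplies the form of our definition and the Laplace mechanism used in the constructions. The advantage of a central curator over local randomization is well known there (Duchi et al., 2018). The closest work in aim is that of Esfandiari et al. (2022), who release randomized labels together with a modified loss. They approach the non-private rate when large clusters with nearly constant class probabilities are given. Zheng et al. (2025) correlate randomized responses to improve frequency estimation. Our guarantee is weaker than differential privacy, since a candidate set rules labels out with certainty. Lower bounds for differential privacy therefore do not apply. Our constructions face two additional constraints: each set must contain the true label and must have a prescribed distribution.

*Balanced sampling* preserves inclusion probabilities while controlling totals (Deville and Tillé, 2004). We borrow the idea of a linear, mean-zero feedback from the self-balancing walk of Alweiss et al. (2021). The new difficulty is that the feedback must not expose the labels. Our lower bound uses Assouad's method with a sum of divergences, as in Duchi et al. (2018).

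## 3 Background

### 3.1 Supervised Learning from Ordinary Label

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, and let $(x_i,y_i)_{i\le n}$ be independent draws from a distribution $P$. A classifier $f$ is given by discriminant functions $g_1,\dots,g_K\in\mathcal G$. As in Katsura and Uchida (2020), let $\ell$ be odd, non-increasing and Lipschitz, with $\sup\ell=1/2$. The two losses are

$$\mathcal L_{\rm OVA}(f(x),y)=\ell(g_y(x))+\frac1{K-1}\sum_{a\ne y}\ell(-g_a(x)),\qquad \mathcal L_{\rm PC}(f(x),y)=\sum_{a\ne y}\ell(g_y(x)-g_a(x)).$$

Put $\Lambda=1$ for the first loss and $\Lambda=K$ for the second, so that $|\mathcal L|\le\Lambda$. We write $R(f)=\mathbb E\,\mathcal L(f(x),y)$ for the risk and $\hat R_1(f)$ for its empirical version.

### 3.2 Supervised Learning from Candidate Labels

Fix $2\le N\le K-1$, and let $U_y$ be the uniform distribution on the $N$-subsets of $\mathcal Y$ containing $y$. Put

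$$\rho=\frac{K-1}{K-N},\qquad \beta=\frac1{N\rho}.$$

Katsura and Uchida draw $Y_i\sim U_{y_i}$ independently and minimize the unbiased estimator

$$\hat R_N(f)=\frac1n\sum_{i=1}^n\Big[\rho\sum_{a\in Y_i}\mathcal L(f(x_i),a)-(\rho-1)\sum_{a\in\mathcal Y}\mathcal L(f(x_i),a)\Big].$$

The last sum vanishes for the two losses above. The constant $\beta$ is the weight of the true class probability in their privacy formula.

For $y\in Y$, let $\xi(Y,y)\in\mathbb R^K$ have entry $0$ at $y$, entry $1$ on $Y\setminus\{y\}$, and entry $1-\rho$ outside $Y$. Write $\xi_i=\xi(Y_i,y_i)$ and $\mathbf L_f(x)=(\mathcal L(f(x),a))_{a\in\mathcal Y}$. Then

$$\hat R_N(f)-\hat R_1(f)=\frac1n\sum_{i=1}^n\langle\mathbf L_f(x_i),\xi_i\rangle.\tag{1}$$

## 4 Formulation

### 4.1 Generalization of Generation Probability

A *release* is a conditional distribution $M(\mathbf Y\mid\mathbf x,\mathbf y)$ of sets $Y_1,\dots,Y_n$ with $|Y_i|=N$ and $y_i\in Y_i$. The recipient sees $(\mathbf x,\mathbf Y)$.

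A release is *uniform* if, for every $(\mathbf x,\mathbf y)$, each $Y_i$ has distribution $U_{y_i}$. Each released example then follows the model of Section 3.2 exactly. In particular, $\hat R_N$ remains unbiased.

### 4.2 Assumption of Ambiguity

A release is *$\eta$-ambiguous* if

$$M(\mathbf Y\mid\mathbf x,\mathbf y)\le e^\eta M(\mathbf Y\mid\mathbf x,\mathbf y')\tag{2}$$

whenever $\mathbf y,\mathbf y'\in Y_1\times\dots\times Y_n$ differ in one position. The independent release is $0$-ambiguous.

To interpret (2), consider a recipient who knows every label except $y_i$ and has a uniform prior on $y_i$. After seeing the entire release, this recipient gives each member of $Y_i$ a probability in $[e^{-\eta}/N,e^\eta/N]$. The condition protects individual labels. It does not aim to hide the population distribution.

A *seeded* release may also depend on a random seed that is independent of the data and is shown to the recipient. In that case, (2) must hold for every value of the seed. Releases are unseeded unless stated otherwise.

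### 4.3 Dataset Generation with Noise Cancellation

Let $\Pi_y$ be the orthogonal projection onto $\{z\in\mathbb R^K:z_y=0,\ \sum_az_a=0\}$, and put $\kappa=\rho(N-1)/(K-2)$. For $\|t\|_\infty\le1/(4N)$, define the tilted distribution

$$U_y^t(Y)=\big(1+\langle t,\xi(Y,y)\rangle\big)U_y(Y).$$

Under $U_y^t$, the mean of $\xi$ is $\kappa\Pi_yt$ (Appendix A). A tilt can therefore offset the noise of earlier sets. Since $U_y^t$ is affine in $t$, a random tilt with mean zero leaves the distribution of the set unchanged.

We use two truncations, both applied coordinatewise. The first, $[z]_T$, clips $z$ to $[-T,T]$. The second is

$$\psi_{T,b}(z)=\begin{cases}z,&|z|\le4T,\\(4T+b)\operatorname{sgn}z,&\text{otherwise.}\end{cases}$$

It bounds a Laplace-perturbed value without changing its mean.

**Algorithm 1.** The inputs are labels $y_1,\dots,y_m$ and $\eta>0$. Put

$$b=100\max\{1/\eta,N\},\qquad b_j=2^jb,\qquad T_j=4^jb,\qquad m_0=\lceil b^2/\kappa\rceil.$$

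If $m<5m_0$, use the independent release. Otherwise, let $J\ge1$ be the largest integer with $m_0(1+4+\dots+4^J)\le m$. Split the indices into consecutive batches $B_J,\dots,B_0$, with $|B_j|=4^jm_0$ for $j<J$. Set $Z_{J+1}=\zeta_{J+1}=0$. For $j=J,\dots,0$, do the following.

1. Put $t_j=-Z_{j+1}/(\kappa|B_j|)$. Draw $Y_i\sim U_{y_i}^{t_j}$ independently for $i\in B_j$.
2. Put $D_j=\sum_{i\in B_j}(\xi_i-\kappa\Pi_{y_i}t_j)$. Let $\mu_j$ be the expectation of $[D_j]_{T_j}$ over the draws in step 1.
3. If $j\ge1$, draw $\zeta_j\in\mathbb R^K$ with independent Laplace coordinates of scale $b_j$, and put
$$V_j=[D_j]_{T_j}-\mu_j-[\zeta_{j+1}]_{T_j},\qquad S_j=V_j+\zeta_j,\qquad Z_j=\psi_{T_j,b_j}(S_j).$$

Return $Y_1,\dots,Y_m$.

Each batch cancels a noisy measurement of the preceding, larger batch. The term involving $\zeta_{j+1}$ makes the measurement errors telescope, so that essentially only the smallest one remains.

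## 5 Statistical Analysis

### 5.1 Notations

The classification error is $\mathcal E(\hat f)=R(\hat f)-\inf_{f\in\mathcal G^K}R(f)$. Empirical minimizers are understood up to an additive $1/n$. Except in Appendix E, $c$ and $C$ denote positive universal constants.

The lower bound uses the following distributions. Let $k_0=\lfloor K/2\rfloor$, $0<\Delta\le1/2$ and $\theta\in\{\pm1\}^{d\times k_0}$. The pattern $x$ is uniform on $\{1,\dots,d\}$, and

$$p_\theta(2k-1\mid x)=\frac{1+\Delta\theta_{xk}}K,\qquad p_\theta(2k\mid x)=\frac{1-\Delta\theta_{xk}}K.$$

If $K$ is odd, the last class has probability $1/K$. Let $\mathbb P_\theta$ be the distribution of $(\mathbf x,\mathbf Y)$, and let $\theta^{xk}$ be $\theta$ with entry $(x,k)$ reversed.

### 5.2 Evaluation of Error Bound

The first lemma limits the information in any release. The second gives the guarantee of Algorithm 1.

**Lemma 1.** *For every $\eta$-ambiguous release and every $\theta$, the sum $I_\theta=\sum_{x,k}{\rm KL}(\mathbb P_\theta\|\mathbb P_{\theta^{xk}})$ is at most $8n\Delta^2$. If $\eta\le1$, then also*

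$$I_\theta\le n\,(32\beta\Delta^2+11\eta\Delta).$$

**Lemma 2.** *Algorithm 1 is uniform and $\eta$-ambiguous. For every sequence of labels,*

$$\mathbb E\Big\|\sum_{i=1}^m\xi_i\Big\|_1\le C\Big(\frac K\eta+KN+\sqrt{Km}\Big).$$

These lemmas lead to the minimax error.

**Theorem 3.** *Let $\mathcal X=\{1,\dots,d\}$, and let $\mathcal G$ consist of all real functions on $\mathcal X$. For either loss, let $\mathcal E^*$ be the infimum of $\sup_P\mathbb E\,\mathcal E(\hat f)$ over all learners and all $\eta$-ambiguous releases, seeded or not. For all $n,d\ge1$ and $\eta\ge0$,*

$$c\Lambda\min\Big\{1,\sqrt{\frac{Kd}{\nu n}}\Big\}\le\mathcal E^*\le C\Lambda\min\Big\{1,\sqrt{\frac{Kd}{\nu n}}\Big\},\qquad \nu=\min\Big\{1,\ \beta+\frac{\eta^2n}{Kd}\Big\}.$$

*If $\eta\le1/N$ or $n\ge dKN^2$, the upper bound is attained by a uniform, unseeded release and a minimizer of $\hat R_N$. The lower bound also holds for every model $\mathcal G$ whose restriction to some $d$ patterns is $\mathbb R^d$.*

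Apart from the trivial cap $\Lambda$, there are three regimes.

| Ambiguity parameter | Order of the error | Comparison |
|---|---|---|
| $\eta\le\sqrt{\beta Kd/n}$ | $\Lambda\sqrt{Kd/(\beta n)}$ | same as independent sets |
| $\sqrt{\beta Kd/n}\le\eta\le\sqrt{Kd/n}$ | $\Lambda Kd/(\eta n)$ | independent of $N$ |
| $\eta\ge\sqrt{Kd/n}$ | $\Lambda\sqrt{Kd/n}$ | same as ordinary labels |

### 5.3 Error Bound for General Models

The annotator may not know which model the recipient will train, and the patterns may all be distinct. The next result covers this situation.

Call a model and loss *regular* if the class $\mathcal F=\{\mathbf L_f\}$ is uniformly bounded, is pointwise separable, and satisfies

$$\mathcal J(\delta):=\int_0^\delta\sup_Q\sqrt{\log\big(2\mathcal N(\epsilon,\mathcal F,L_2(Q))\big)}\,d\epsilon<\infty\qquad(\delta>0).$$

Here $\mathcal N$ is the covering number, and $Q$ ranges over probability measures. The entropy condition holds for both losses if $\mathcal G$ is a finite-dimensional linear space, or is bounded with finite pseudo-dimension. It also holds for the 0-1 loss under finite Natarajan dimension.

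**Theorem 4.** *Fix $K$, $N$ and a pattern space with a countably generated $\sigma$-algebra. If $\eta_n\sqrt n\to\infty$, there is a sequence of uniform, $\eta_n$-ambiguous releases with the following property. For every regular model and loss, and every distribution of patterns,*

$$\sup_{P(y\mid x)}\ \sqrt n\;\mathbb E\sup_f\big|\hat R_N(f)-\hat R_1(f)\big|\longrightarrow0.$$

*In particular, a minimizer $\hat f$ of $\hat R_N$ satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le2\,\mathbb E\sup_f|\hat R_1(f)-R(f)|+o(n^{-1/2}).$$

The leading term is the usual bound for ordinary labels, with the same constant. The scale $n^{-1/2}$ for $\eta_n$ cannot be lowered in general. If $\eta_n\sqrt n\to0$, then $\nu\to\beta$ in Theorem 3, and the full factor of order $1/\beta$ returns. This already happens for linear models and one fixed distribution of patterns.

## 6 Conclusion

We determined how far the error of candidate-label learning can be improved when the sets are generated jointly. Exact ambiguity costs a factor of order $N(K-1)/(K-N)$ in sample size, whatever the dependence between the sets. A deviation slightly larger than $n^{-1/2}$ removes this cost, with no change to the additive loss or to the distribution of any example.

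The constructions require a trusted annotator who sees all labels. We have not optimized their constants or tested them experimentally, and Theorem 4 is asymptotic. The best finite-sample guarantee for a release that does not know the model remains open.

## Appendix A. Properties of the Tilted Generation Probability

We have $\kappa\le\rho\le N$, because $K-1\le N(K-N)$. The identity $(K-N)(\rho-1)=N-1$ gives

$$\sum_a\xi_a=0,\qquad\|\xi\|_\infty\le N,\qquad\|\xi\|_1=2(N-1),\qquad\|\xi\|_2^2=\rho(N-1)\le1/\beta.$$

Under $U_y$, a label $a\ne y$ is excluded with probability $1/\rho$. Hence $\mathbb E\xi=0$ and $\mathbb E|\xi_a|\le2$. The matrix $\mathbb E\xi\xi^\top$ is invariant under permutations fixing $y$, and it annihilates both the basis vector $e_y$ and the all-ones vector. It is therefore a multiple of $\Pi_y$, and its trace shows that it equals $\kappa\Pi_y$.

If $\|t\|_\infty\le1/(4N)$, then $|\langle t,\xi\rangle|\le1/2$. Thus $U_y^t$ is a probability distribution under which $\xi$ has mean $\kappa\Pi_yt$.

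Let $\Pi$ be the orthogonal projection onto the vectors with sum zero.

**Lemma 5.** *Let $\|t\|_\infty\le1/(4N)$.*

1. *If $y,y'\in Y$, then $\|\xi(Y,y)-\xi(Y,y')\|_1\le2$ and $U_y^t(Y)\le e^{4\|t\|_\infty}U_{y'}^t(Y)$.*
2. *For all $z$, $\|(\Pi-\Pi_y)z\|_1=2|(\Pi z)_y|$. In particular, $\|\kappa(\Pi_y-\Pi_{y'})t\|_1\le2$.*
3. *If $G:\mathbb R^K\to\mathbb R^K$ is $1$-Lipschitz in $\|\cdot\|_1$, then*
$$\big\|\mathbb E_{U_y^t}G(\xi(Y,y))-\mathbb E_{U_{y'}^t}G(\xi(Y,y'))\big\|_1\le8.$$
4. *Let $|v|\le3T$, let $\zeta$ be Laplace with scale $b\le T$, and put $Z=\psi_{T,b}(v+\zeta)$. Then $\mathbb EZ=v$, $|Z|\le5T$ and $|v+\zeta-Z|\le|\zeta|\,1\{|\zeta|>T\}$.*

*Proof.* Part 1 follows from $\xi(Y,y)-\xi(Y,y')=e_{y'}-e_y$ and $1+\langle t,\xi\rangle\ge1/2$.

For part 2, we may assume $z=\Pi z$. Then $z-\Pi_yz$ has entry $z_y$ at $y$ and entry $-z_y/(K-1)$ elsewhere. The second claim follows from $|(\Pi t)_y|\le2\|t\|_\infty$ and $\kappa\le N$.

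For part 3, assume $G(0)=0$. Draw $\xi$ under $U_y$, and obtain $\xi'$ by exchanging coordinates $y$ and $y'$. Then $\xi'$ has the distribution corresponding to $U_{y'}$, and $\mathbb E\|\xi-\xi'\|_1=2\mathbb E|\xi_{y'}|\le4$. The difference in question is the expectation of

$$(1+\langle t,\xi\rangle)(G(\xi)-G(\xi'))+\langle t,\xi-\xi'\rangle G(\xi').$$

Since $\|G(\xi')\|_1\le2N$, this vector has norm at most $2\|\xi-\xi'\|_1$.

For part 4, the exponential distribution is memoryless, so $\mathbb E[v+\zeta\mid v+\zeta>4T]=4T+b$. The lower tail is analogous, which gives $\mathbb EZ=v$. The bound on $|Z|$ is immediate. If $Z\ne v+\zeta$, then $|\zeta|>T$ and $|v+\zeta-Z|\le\max\{|v+\zeta|-4T,\,b\}\le|\zeta|$. ∎

## Appendix B. Proof of Lemma 1

By data processing, each divergence is at most the divergence between the ordinarily labeled samples. Bounding the single-example divergence by the $\chi^2$ divergence gives $16n\Delta^2/(dK)$. Summation proves the first claim.

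Now let $\eta\le1$, and write $p(Y)=\sum_{a\in Y}p(a)$ for any vector $p$. We have the factorization

$$\mathbb P_\theta(\mathbf x,\mathbf Y)=d^{-n}\,\Phi_\theta(\mathbf x,\mathbf Y)\prod_ip_\theta(Y_i\mid x_i).\tag{3}$$

Here $\Phi_\theta$ is the average of $M(\mathbf Y\mid\mathbf x,\mathbf y)$ when the $y_i$ are drawn independently from $p_\theta(\cdot\mid x_i)$ conditioned on $Y_i$. By (2), $M$ is either positive throughout $\prod_iY_i$ or zero throughout it. We may discard the latter outputs.

For a given example $i$, put $p=p_\theta(\cdot\mid x_i)$, $p^k=p_{\theta^{x_ik}}(\cdot\mid x_i)$ and $u^k=p-p^k$. The vector $u^k$ has entries $\pm2\Delta/K$, of opposite signs, on the pair $\{2k-1,2k\}$, and is zero elsewhere. Also, $p(Y),p^k(Y)\ge N/(2K)$.

**The factor $\Phi_\theta$.** Replace the conditional distributions of the $y_i$ one at a time. As a function of the $i$th distribution, $\Phi$ is linear, with coefficients within a factor $e^\eta$ of each other. A change of total variation $\tau$ therefore changes $\log\Phi$ by at most $(e^\eta-1)\tau\le2\eta\tau$.

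The total variation between $p$ and $p^k$, both conditioned on $Y_i$, is at most $\sum_{a\in Y_i}|u^k_a|/p(Y_i)$. The sum of these quantities over $k$ is at most $4\Delta$. Hence, for every output,

$$\sum_{x,k}\log\frac{\Phi_\theta}{\Phi_{\theta^{xk}}}\le8n\eta\Delta.\tag{4}$$

**The product in (3).** Fix $i$ and condition on $x_i$. Let $M_i(Y\mid a)$ be the probability under $\theta$ that $Y_i=Y$, given $y_i=a$. The other examples are independent of $y_i$. Summing (2) over their sets and averaging over their patterns and labels gives

$$M_i(Y\mid a)\le e^\eta M_i(Y\mid a')\qquad(a,a'\in Y).$$

The distribution of $Y_i$ can therefore be written as $p(Y)w(Y)$, where $w(Y)$ is within a factor $e^\eta$ of $M_i(Y\mid a)$ for every $a\in Y$. In particular, $\sum_{Y\ni a}w(Y)\in[e^{-\eta},e^\eta]$ for every $a$.

The inequality $\log z\le z-1$ gives

$$\log\frac{p(Y)}{p^k(Y)}\le\frac{u^k(Y)}{p(Y)}+\frac{u^k(Y)^2}{p(Y)p^k(Y)}.$$

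The expectation of the first term is

$$\sum_au_a^k\sum_{Y\ni a}w(Y)\le\frac{2\Delta}K(e^\eta-e^{-\eta})\le\frac{6\eta\Delta}K,$$

and its sum over $k$ is at most $3\eta\Delta$.

The second term is at most $16\Delta^2/N^2$. It vanishes unless $Y$ contains exactly one member of pair $k$. There are at most $\min\{N,K-N\}\le2N(K-N)/K$ such pairs, so its sum over $k$ is at most $32\beta\Delta^2$. Summing over $i$ and adding (4) completes the proof. ∎

## Appendix C. Proof of Lemma 2

The labels are fixed throughout. Put $W=\sum_i\xi_i$. Since $\kappa\le N\le b$, we have $b^2\le\kappa m_0\le2b^2$. If $m<5m_0$, the release is independent and $\mathbb E\|W\|_1\le K\sqrt{\kappa m}\le CKb$, as required. Otherwise,

$$b_j^2\le\kappa|B_j|\le10b_j^2\qquad(0\le j\le J).\tag{5}$$

**Uniformity.** We have $\|V_j\|_\infty\le3T_j$ and $\|Z_j\|_\infty\le5T_j$. By (5),

$$\|t_j\|_\infty\le5T_{j+1}/b_j^2=20/b\le1/(4N),$$

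so every tilt is admissible. The definition of $\mu_j$ and the symmetry of $\zeta_{j+1}$ give $\mathbb EV_j=0$. Lemma 5(4) then gives $\mathbb EZ_j=0$. Hence every $t_j$ has mean zero, and for $i\in B_j$ the distribution of $Y_i$ is $\mathbb E\,U_{y_i}^{t_j}=U_{y_i}$.

**Ambiguity.** The joint density of $(\mathbf Y,S_J,\dots,S_1)$ is

$$\prod_{j=0}^J\prod_{i\in B_j}U_{y_i}^{t_j}(Y_i)\ \prod_{j=1}^J(2b_j)^{-K}\exp\big(-\|S_j-V_j\|_1/b_j\big).\tag{6}$$

Here $t_J=0$, each other $t_j$ is a function of $S_{j+1}$ alone, and $V_j$ is computed recursively using $\zeta_{j+1}=S_{j+1}-V_{j+1}$ for $j<J$.

Fix $\mathbf Y$ and all $S_j$. Replace one label $y_i$, with $i\in B_k$, by another member of $Y_i$. No tilt changes. By Lemma 5(1), the logarithm of the first product changes by at most $80/b$.

If $k=0$, the second product is unchanged. Otherwise, the vectors $V_j$ change as follows in $\|\cdot\|_1$.

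- For $j>k$, there is no change.
- The vector $D_k$ changes by at most $2+2$, by parts 1 and 2 of Lemma 5. The vector $\mu_k$ changes by at most $8+2$, by parts 3 and 2, applied conditionally on the other draws in the batch. Thus $V_k$ changes by at most $14$.
- For $j<k$, only the term $[S_{j+1}-V_{j+1}]_{T_j}$ changes. By induction, $V_j$ changes by at most $14$.

The logarithm of (6) therefore changes by at most

$$80/b+14\sum_{j\ge1}1/b_j\le94/b\le\eta.$$

Integrating out the $S_j$ proves (2).

**Accuracy.** Given $t_j$, each coordinate of $D_j$ is a sum of independent centered terms bounded by $2N$. Its variance is $v\le\frac32\kappa|B_j|\le15b_j^2$, so its fourth moment is at most $3v^2+4N^2v\le Cb_j^4$. The coordinates of $\zeta_j$ and $\zeta_{j+1}$ satisfy the same fourth-moment bound. For any such coordinate $X$,

$$\mathbb E\big[|X|\,1\{|X|>T_j\}\big]\le\mathbb EX^4/T_j^3\le C4^{-j}b.\tag{7}$$

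For $j\ge1$, define $\varepsilon_j=D_j-Z_j+\zeta_j-\zeta_{j+1}$. Step 3 of the algorithm gives

$$\varepsilon_j=\big(D_j-[D_j]_{T_j}+\mu_j\big)+\big([\zeta_{j+1}]_{T_j}-\zeta_{j+1}\big)+(S_j-Z_j).$$

Note that $\mu_j=\mathbb E([D_j]_{T_j}-D_j\mid t_j)$. Hence (7) and Lemma 5(4) give $\mathbb E|\varepsilon_{j,a}|\le C4^{-j}b$ for every coordinate $a$. The definition of $\varepsilon_j$ then also gives $\mathbb E|Z_{j,a}|\le Cb_j$.

Let $\bar\Pi_j$ be the average of $\Pi_{y_i}$ over $B_j$. Using $\Pi D_j=D_j$ and telescoping the $\zeta_j$, we obtain

$$W=\sum_{j=0}^JD_j-\sum_{j=1}^J\bar\Pi_{j-1}Z_j=D_0+\Pi\Big(\sum_{j=1}^J\varepsilon_j-\zeta_1\Big)+\sum_{j=1}^J(\Pi-\bar\Pi_{j-1})Z_j.$$

Since $\|\Pi z\|_1\le2\|z\|_1$, the first two terms have expected norm at most $CKb$. By Lemma 5(2), the $j$th summand of the last term has expected norm at most $4\max_a\mathbb E|Z_{j,a}|\le Cb_j$. Finally, (5) gives $\sum_jb_j\le2b_J\le2\sqrt{\kappa m}\le2\sqrt{Km}$. ∎

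## Appendix D. Proof of Theorem 3

Put $s=Kd/n$.

### D.1 Lower Bound

We bound the error averaged over a uniform $\theta$, so we may fix the seed. The distributions are supported on $d$ patterns. The proof therefore also covers the models in the last sentence of the theorem.

Choose $\Delta=10^{-2}\min\{1,\sqrt{s/\nu}\}$. We claim that $I_\theta\le Kd/6$. If $\nu=1$ or $s\ge1$, then $\Delta^2\le10^{-4}s$, and the first bound of Lemma 1 suffices. Otherwise, $\nu=\beta+\eta^2/s$ and $\eta^2<s<1$. Then $\beta\Delta^2\le10^{-4}s$ and $\eta\Delta\le10^{-2}s$, and the second bound suffices.

There are $dk_0\ge Kd/3$ divergences, so their average is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation between $\mathbb P_\theta$ and $\mathbb P_{\theta^{xk}}$ is at most $1/2$. The two error probabilities of a test sum to at least one minus the total variation. Hence every estimator of $\theta$ gets, in expectation, at least a quarter of the entries wrong.

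Given the learner's output, estimate $\theta_{xk}$ by $+1$ if $g_{2k-1}(x)\ge g_{2k}(x)$, and by $-1$ otherwise. Let $\tau_x$ be the number of wrong entries at $x$. Averaging also over $x$, we have $\mathbb E\tau_x\ge k_0/4\ge K/12$.

Fix $x$. Let $h_k$ and $l_k$ be the more and the less probable class of pair $k$. If entry $k$ is wrong, then $g_{h_k}\le g_{l_k}$. For both losses, the infimum of the conditional risk is approached by $g_a=\lambda(p_\theta(a\mid x)-1/K)$ as $\lambda\to\infty$, as the following expressions show.

For one-versus-all classification, the conditional risk is $\frac K{K-1}\sum_a(p_a-1/K)\ell(g_a)$, where $p_a=p_\theta(a\mid x)$. Its excess over the infimum is

$$\frac\Delta{K-1}\sum_k\big(\ell(g_{h_k})-\ell(g_{l_k})+1\big)\ge\frac{\Delta\tau_x}{K-1}.$$

The expected error is thus at least $\Delta/12$.

For pairwise classification, the conditional risk is $\sum_{p_a>p_{a'}}(p_a-p_{a'})\ell(g_a-g_{a'})$. Its excess is

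$$\sum_{p_a>p_{a'}}(p_a-p_{a'})\big(\ell(g_a-g_{a'})+\tfrac12\big),$$

and every term is non-negative. If entries $k$ and $k'$ are both wrong, then $(g_{h_k}-g_{l_{k'}})+(g_{h_{k'}}-g_{l_k})\le0$. Since $\ell$ is odd and non-increasing,

$$\ell(g_{h_k}-g_{l_{k'}})+\ell(g_{h_{k'}}-g_{l_k})\ge0.$$

The $\tau_x^2$ terms $(h_k,l_{k'})$ with $k,k'$ wrong therefore contribute at least $\Delta\tau_x^2/K$. By Jensen's inequality, the expected error is at least $K\Delta/144$.

### D.2 Upper Bound with the Additive Loss

The error never exceeds $2\Lambda$. Moreover, $\sqrt{s/\nu}$ is within a constant factor of

$$\min\{\sqrt{s/\beta},\ \sqrt s+s/\eta\}.$$

It suffices to attain each of these two bounds. The second is needed only for $\eta>0$.

For any table $\hat P\in\mathbb R^{d\times K}$, a minimizer of $\sum_{x,a}\hat P(x,a)\mathcal L(f(x),a)$ satisfies

$$\mathcal E(\hat f)\le2\Lambda\|\hat P-P\|_1+1/n.\tag{8}$$

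Let $h$ be the table of counts of $(x_i,y_i)$. By the Cauchy–Schwarz inequality, $\mathbb E\|h/n-P\|_1\le\sqrt s$. By (1), $\hat R_N$ corresponds to the table with rows $(h(x,\cdot)+W_x)/n$, where $W_x=\sum_{i:x_i=x}\xi_i$. If $m_x$ is the number of examples at $x$, then $\sum_x\sqrt{m_x}\le\sqrt{dn}$.

For the independent release, $\mathbb E\|W_x\|_1\le\sqrt{Km_x/\beta}$ given the data. Thus (8) gives expected error at most $C\Lambda\sqrt{s/\beta}$.

Alternatively, run Algorithm 1 separately for each pattern. This release is uniform and $\eta$-ambiguous, because a label enters only one run. Lemma 2 and (8) give expected error at most

$$C\Lambda(\sqrt s+s/\eta+Ns).$$

The last term is at most $s/\eta$ if $\eta\le1/N$, and at most $\sqrt s$ if $n\ge dKN^2$.

### D.3 Upper Bound in the Remaining Range

Suppose $\eta>1/N$. We transmit a noisy table by random coding. We may assume $\eta\le1$, since $\min\{1,\sqrt s+s\}\le2\sqrt s$. Let $A$ be a large universal constant. We may also assume $Kd\le n\eta/A$, since otherwise the trivial bound suffices.

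Let $\mathcal W$ be the set of $d\times K$ tables whose entries are non-negative multiples of $A/\eta$ and sum to at most $n$. Then

$$|\mathcal W|\le2^{Kd+n\eta/A}\le2^{2n\eta/A}.$$

Add independent Laplace noise $\zeta$ of scale $4/\eta$ to the entries of $h$. Let $w\in\mathcal W$ be nearest to $h+\zeta$ in $\|\cdot\|_1$. Comparison with $h$ rounded down gives

$$\mathbb E\|w-h\|_1\le2\mathbb E\|\zeta\|_1+AKd/\eta\le CKd/\eta.$$

Changing one label changes $h$ by $2$ in $\|\cdot\|_1$. It therefore changes the probability of each $w$ by a factor of at most $e^{\eta/2}$.

For each $w'\in\mathcal W$ and $i\le n$, the seed contains an independent, uniformly random family $\mathcal P_{w',i}$ of $\lfloor K/N\rfloor$ disjoint $N$-sets. Put $\alpha=\eta/4$. Independently for each $i$, if a member of $\mathcal P_{w,i}$ contains $y_i$, output that member with probability $\alpha$. In all other cases, draw from $U_{y_i}$.

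With $u=1/\binom{K-1}{N-1}$, the probability of an output $Y\ni y_i$ is

$$\alpha\,1\{Y\in\mathcal P_{w,i}\}+\Big(1-\alpha\,1\Big\{y_i\in\bigcup\mathcal P_{w,i}\Big\}\Big)u.$$

As $y_i$ ranges over $Y$, this varies by a factor of at most $(1-\alpha)^{-1}\le e^{\eta/2}$. Hence (2) holds for every seed.

The recipient selects the $w'$ maximizing the count $\#\{i:Y_i\in\mathcal P_{w',i}\}$. Put $q=N\lfloor K/N\rfloor/K\ge1/2$. Given the data and $w$, this count is binomial. Its success probability is $qu$ for $w'\ne w$, and $qu+\alpha q(1-u)$ for $w'=w$.

Since $u\le1/(K-1)\le\min\{1/2,\eta\}$, both probabilities are at most $2\eta$, and they differ by at least $\eta/16$. Chernoff's bound shows that decoding fails with probability at most $2|\mathcal W|e^{-cn\eta}$, where $c$ does not depend on $A$. For large enough $A$, this is at most $C/(n\eta)$. Applying (8) to the decoded table divided by $n$ gives expected error at most $C\Lambda(\sqrt s+s/\eta)$. ∎

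## Appendix E. Proof of Theorem 4

Here constants may depend on $K$, $N$ and the uniform bound on $\mathcal F$. We use two standard facts (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.4.3).

- *Dudley's bound.* If $X(F)$ is linear in $F$, centered, and sub-Gaussian with parameter $\|F\|$ for a seminorm, then
$$\mathbb E\sup_{\mathcal F}|X(F)|\le C\int_0^{\sup_{\mathcal F}\|F\|}\sqrt{\log(2\mathcal N(\epsilon,\mathcal F,\|\cdot\|))}\,d\epsilon.$$
- A bounded, pointwise separable class obeys the uniform law of large numbers if its $L_2(Q)$ covering numbers at each scale are bounded uniformly in $Q$.

**Construction.** Choose nested partitions $\mathcal C_1,\mathcal C_2,\dots$ that generate the $\sigma$-algebra, where $\mathcal C_r$ has at most $r$ cells. Let $r=r_n\to\infty$ so slowly that $r^9=o(\min\{\eta_n,1\}\sqrt n)$. We describe the release for large $n$. For the finitely many other values, use the independent release.

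Let $B'$ consist of the last $n'=\lceil n/r\rceil$ indices, and let $B$ consist of the others. For $F:\mathcal X\to\mathbb R^K$, define

$$\|F\|_B^2=\frac1{|B|}\sum_{i\in B}\|\Pi_{y_i}F(x_i)\|_2^2.$$

Define $\|F\|_{B'}$ likewise, with inner product $\langle\cdot,\cdot\rangle_{B'}$. A *step function* is a function that is constant on each cell of $\mathcal C_r$. We identify it with the vector of its at most $Kr$ values. Let $A$ and $A'$ be the matrices of the two quadratic forms on step functions. Put

$$\gamma=r^{-2},\qquad T=r^3\sqrt n,\qquad b=r^{-3}\sqrt n.$$

Draw $Y_i\sim U_{y_i}$ independently for $i\in B$. Let $D$ be the step function whose value on a cell is the sum of the $\xi_i$, $i\in B$, with $x_i$ in that cell. With independent Laplace noise $\zeta$ of scale $b$, put

$$V=[D]_T-\mathbb E([D]_T\mid\mathbf x,\mathbf y),\qquad S=V+\zeta,\qquad Z=\psi_{T,b}(S),\qquad t=-\frac{(A'+\gamma I)^{-1}Z}{\kappa n'}.$$

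Finally, draw $Y_i\sim U_{y_i}^{t(x_i)}$ independently for $i\in B'$.

**Uniformity and ambiguity.** We have $\|Z\|_2\le Cr^{7/2}\sqrt n$, and hence $\|t\|_2\le Cr^{13/2}/\sqrt n\to0$. The tilt is therefore admissible. By Lemma 5(4), it has mean zero given the data, so the release is uniform.

Consider the joint density of $(\mathbf Y,S)$, as in (6), and change one label within its candidate set. A change in $B$ leaves $t$ fixed and moves $V$ by at most $10$ in $\|\cdot\|_1$, by Lemma 5. The log density changes by at most $10/b$.

A change in $B'$ leaves $V$ fixed and moves $A'$ by at most $1/n'$ in operator norm. It therefore moves $t$ by at most $C\|Z\|_2/(\gamma n')^2$. Summing over the $n'$ tilted factors and using Lemma 5(1), the log density changes by at most

$$C\|Z\|_2/(\gamma^2n')+4\|t\|_\infty\le Cr^{17/2}/\sqrt n.$$

Both changes are at most $\eta_n$ for large $n$. Integrating out $S$ proves (2).

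**Decomposition of the noise.** Let $HF$ be the step function defined by

$$(HF)^\top(A'+\gamma I)w=\langle F,w\rangle_{B'}\quad\text{for all step functions }w.$$

The map $H$ is linear and depends only on the data. Taking $w=HF$ and applying the Cauchy–Schwarz inequality gives

$$(HF)^\top(A'+\gamma I)HF\le\|F\|_{B'}^2.\tag{9}$$

Given the data and $t$, the mean of $\sum_{i\in B'}\langle F(x_i),\xi_i\rangle$ is $\kappa n'\langle F,t\rangle_{B'}=-(HF)^\top Z$. Consequently,

$$\sum_{i=1}^n\langle F(x_i),\xi_i\rangle=X_1(F)+X_2(F)+X_3(F),$$

where

$$\begin{aligned}
X_1(F)&=\sum_{i\in B}\langle(F-HF)(x_i),\xi_i\rangle,\\
X_2(F)&=\sum_{i\in B'}\langle F(x_i),\xi_i-\kappa\Pi_{y_i}t(x_i)\rangle,\\
X_3(F)&=(HF)^\top(D-Z).
\end{aligned}$$

By (1), it suffices to show that each term has expected absolute supremum $o(\sqrt n)$ over $\mathcal F$, uniformly in $P(y\mid x)$.

**The terms $X_2$ and $X_3$.** Given the data and $t$, the summands of $X_2$ are independent, centered and bounded by $C\|F(x_i)\|_2$. Hoeffding's lemma and Dudley's bound give

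$$\mathbb E\sup_{\mathcal F}|X_2|\le C\sqrt{n'}\,\mathcal J(C)=o(\sqrt n).$$

Given the data, each coordinate of $D$ has mean zero and second moment at most $Cn$. By Lemma 5(4), each coordinate of $D-Z$ therefore has expected absolute value at most $Cn/T+2b\le C\sqrt n/r^3$. Also, (9) gives $\|HF\|_2\le Cr$. Summing over at most $Kr$ coordinates yields $\mathbb E\sup_{\mathcal F}|X_3|\le C\sqrt n/r$.

**The term $X_1$.** Put $\Gamma=1+\|A-A'\|/\gamma$, so that $A\preceq\Gamma(A'+\gamma I)$. The matrices $A$ and $A'$ are averages of independent matrices with a common distribution and Frobenius norm at most $\sqrt K$. Thus $\mathbb E\Gamma\le1+Cr^2/\sqrt{n'}\le2$ for large $n$.

Let $Q$ be the average of the empirical distributions of the patterns in $B$ and in $B'$. By (9), every function $F$ satisfies

$$\|F-HF\|_B\le\|F\|_B+\sqrt\Gamma\,\|F\|_{B'}\le3\sqrt\Gamma\,\|F\|_{L_2(Q)}.\tag{10}$$

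For a step function $w$, we have $w-Hw=\gamma(A'+\gamma I)^{-1}w$. If $w$ obeys the same uniform bound as $\mathcal F$, this gives

$$\|w-Hw\|_B^2\le\Gamma\gamma\|w\|_2^2\le C\Gamma/r.$$

Combining this with (10), applied to $F-w$, we obtain

$$\sup_{\mathcal F}\|F-HF\|_B\le C\sqrt\Gamma\,\delta_n,\qquad\delta_n=r^{-1/2}+\sup_{F\in\mathcal F}\inf_w\|F-w\|_{L_2(Q)},\tag{11}$$

where the infimum is over those bounded step functions.

The variable $\delta_n$ is bounded and depends only on the patterns. We claim that it tends to zero in probability. Fix $\epsilon>0$ and a finite $\epsilon$-net of $\mathcal F$, contained in $\mathcal F$, in $L_2$ of the pattern distribution. By martingale convergence, the conditional expectations of its members on some fixed $\mathcal C_{r_0}$ form a $2\epsilon$-net $\mathcal W_0$. These are bounded step functions once $r\ge r_0$. The class

$$\{x\mapsto\|F(x)-w(x)\|_2^2:F\in\mathcal F,\ w\in\mathcal W_0\}$$

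obeys the uniform law of large numbers on both $B$ and $B'$. Hence $\delta_n\le3\epsilon$ with probability tending to one, which proves the claim.

Given the data, the vectors $\xi_i=\Pi_{y_i}\xi_i$, $i\in B$, are independent, centered and bounded. Thus $X_1(F)$ is sub-Gaussian with parameter $C\sqrt n\,\|F-HF\|_B$. Inequality (10) controls the covering numbers in this seminorm, and (11) controls its radius. Dudley's bound and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_{\mathcal F}|X_1|\le C\sqrt n\;\mathbb E\big[\sqrt\Gamma\,\mathcal J(C\delta_n)\big]\le C\sqrt n\,\big(\mathbb E\,\mathcal J(C\delta_n)^2\big)^{1/2}.$$

The right-hand side does not depend on $P(y\mid x)$, and it is $o(\sqrt n)$ by bounded convergence. This proves the first assertion. The second follows from $\mathcal E(\hat f)\le2\sup_f|\hat R_N(f)-R(f)|+1/n$. ∎
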